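# The Arity Hierarchy of Unbiased Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the power of recombination in the unbiased black-box model of Lehre and Witt. An algorithm maximizes an unknown function on $\{0,1\}^n$ and sees only function values. It produces each query from at most $k$ earlier queries, its parents, by an operator that respects the symmetries of the cube. Upper bounds for benchmark functions have long suggested that algorithms become stronger with every added parent. Whether they do, and by how much, has remained open.

We determine the largest speedup that additional parents can give, over all classes of functions. Going from one parent to two can save a factor $2^{\Theta(n)}$. Going from two parents to three, or to any larger constant, can save a factor $\Theta(n)$ and no more. In particular, one class has complexity $\Theta(n^2)$ with two parents and $\Theta(n)$ with three.

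Above three parents, the hierarchy collapses up to a logarithm. Any constant number of parents can be replaced by three at the cost of a factor $O(\log n)$, and at the cost of a constant factor for operators that treat bits independently. An unlimited number of parents can save a factor $\Theta(n/\log n)$ over three. All our upper bounds are simulations that work for every objective function.

## 1 Introduction

When a learner can evaluate hypotheses but cannot compute gradients, a common approach is to keep a population of hypotheses and form new ones from old ones. Mutation uses one parent, crossover uses two, and voting rules use three or more. The value of recombination is a long-standing theme in the theory of genetic algorithms and in learning-theoretic models of evolution [BBG95, Val09, Kan11]. How much can an algorithm gain from one more parent? And is some small number of parents enough for every problem?

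Lehre and Witt [LW12] give a model in which these questions are precise. An algorithm queries a function $f:\{0,1\}^n\to\mathbb R$ and sees the values, but not the strings. It creates each query by applying a randomized operator to earlier queries. The operator must be *unbiased*, meaning that it favors no position and no bit value. Its *arity* is the number of parents. For a class $\mathcal F$ of functions, let $B_k(\mathcal F)$ be the least worst-case expected number of queries in which an algorithm of arity $k$ finds a maximizer. Then
$$B_1(\mathcal F)\ge B_2(\mathcal F)\ge B_3(\mathcal F)\ge\dots\ge B_\infty(\mathcal F).$$

The first inequality can be strict. For the LeadingOnes class, $B_1=\Theta(n^2)$ and $B_2=O(n\log n)$ [LW12, DJK+11]. For the later inequalities, the evidence consists of upper bounds that improve with $k$. Doerr and Winzen [DW14] raise the question of a hierarchy in which arity $k+1$ is stronger than arity $k$ for every $k$, and they offer their $O(n/k)$ bound for OneMax as an indication of one. Upper bounds cannot separate two models, however. The lack of lower-bound methods for any arity $k\ge2$ is a recognized obstacle [DW14, Doe20, BB19].

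We measure the hierarchy by the *gap*
$$\Gamma_{j,k}(n)=\sup_{\mathcal F}\frac{B_j(\mathcal F)}{B_k(\mathcal F)}\qquad(j<k),$$
where $\mathcal F$ ranges over all nonempty classes of functions on $\{0,1\}^n$. A lower bound on the gap needs a problem that defeats every algorithm of arity $j$. An upper bound needs a way to remove parents that assumes nothing about the problem.

### 1.1 Our results

Table 1 lists our bounds.

**Table 1.** The gap $\Gamma_{j,k}(n)$.

| Smaller arity $j$ | Against any fixed $k>j$ | Against $k=\infty$ |
|---|---|---|
| $1$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $2$ | $\Theta(n)$ | $\Omega(n)$ and $O(n\log n)$ |
| $3$ | $O(\log n)$ | $\Theta(n/\log n)$ |

We begin with one parent. We give a function with three values on which every such algorithm needs $\Omega(2^{n/2})$ queries, while two parents need only $O(n^2)$ (Theorem 4.1).

We next show that three parents simulate $k$ parents with overhead $O(2^k\log n)$, and any number of parents with overhead $O(n/\log n)$ (Theorem 5.1). Hence no problem separates two constant arities $k>j\ge3$ by more than a logarithmic factor. The exponential dependence on $k$ is necessary, and so is the factor $n/\log n$ (Theorem 5.2).

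Two parents also suffice for every problem, at a higher price. They simulate $k$ parents with overhead $O(n\min\{k,\log n\})$ (Theorem 6.2). So the problems with polynomial complexity are the same for all arities $k\ge2$.

Our main lower bound shows that this price is unavoidable. We give an explicit class with $B_3=\Theta(n)$ and $B_2=\Theta(n^2)$ (Theorem 7.1).

Two logarithmic factors remain. We do not decide whether $\Gamma_{3,k}$ is bounded for fixed $k$, or whether $\Gamma_{2,\infty}$ is linear.

## 2 Preliminaries

Throughout, $n\ge4$, $\log$ has base two, and hidden constants are absolute unless $k$ is said to be fixed. We write $d(x,y)$ for Hamming distance, $|x|$ for Hamming weight, $\bar x$ for the complement of $x$, and $x\oplus S$ for $x$ with the positions in $S$ flipped. An *automorphism* of the cube permutes the positions and then flips a fixed set of them.

A $k$-ary operator maps parents $y^1,\dots,y^k$ to a random offspring $x$. It is unbiased if, for every automorphism $\gamma$, the offspring of $\gamma(y^1),\dots,\gamma(y^k)$ has the law of $\gamma(x)$. Sampling a uniform string is unbiased.

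An algorithm of arity $k$ first queries a uniform string. At each later step, it uses the observed values and its private coins to choose an unbiased operator and at most $k$ earlier queries as parents. It then queries the offspring. Every generated string costs one query. We write $\mathrm{RT}(\mathcal A,f)$ for the expected number of queries up to the first maximizer, and
$$B_k(\mathcal F)=\inf_{\mathcal A}\sup_{f\in\mathcal F}\mathrm{RT}(\mathcal A,f).$$

Uniform sampling gives $1\le B_k(\mathcal F)\le2^n$. Applying $\gamma$ to a run on $f\circ\gamma$ gives a run on $f$, so
$$\mathrm{RT}(\mathcal A,f\circ\gamma)=\mathrm{RT}(\mathcal A,f).\tag{1}$$
Closing a class under automorphisms therefore does not change its complexity.

### 2.1 Unbiased operators

The parents $y^1,\dots,y^k$ divide the positions into $2^{k-1}$ *cells*, according to which parents disagree with $y^1$. Some cells may be empty. We use the following known description.

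**Lemma 2.1** ([BB18, Theorem 1]). *An operator is unbiased if and only if it has the following form. It draws one flip count for each cell, from a joint distribution that depends only on the list of cell sizes. It then chooses independent uniform subsets of the cells with these sizes, and flips them in $y^1$.*

We call an operator *bitwise* if it flips the positions of $y^1$ independently, with probabilities that depend only on which parents disagree with $y^1$ there. Standard bit mutation, uniform crossover, and majority vote are bitwise.

Our simulations need two strings with different values. The next lemma shows that finding them is never much harder than optimizing. We prove it in Appendix A.

**Lemma 2.2.** *Query independent uniform strings until a maximizer or two different values have appeared. For every unbiased algorithm $\mathcal A$ of any arity, this takes at most $3\,\mathrm{RT}(\mathcal A,f)$ queries in expectation.*

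### 2.2 Search classes

Let $\mathrm{bin}(x)\in\{0,\dots,2^n-1\}$ be the integer whose binary digits are $x$. An algorithm running on $\mathrm{bin}$ knows all its strings, so it is limited only by its operators.

**Definition 2.3** (Search class). Given nonempty *targets* $X_1,\dots,X_Q\subseteq\{0,1\}^n$, let $f_i$ equal $2^n$ on $X_i$ and $\mathrm{bin}$ elsewhere. Their search class is $\{f_1,\dots,f_Q\}$.

**Lemma 2.4.** *Let $\mathcal F$ be a search class.*

1. *If some algorithm of arity $k$, run on $\mathrm{bin}$, always visits every target within $T$ queries, then $B_k(\mathcal F)\le T$.*
2. *If every algorithm of arity $k$, run on $\mathrm{bin}$, visits at most $Q/2$ targets in $T$ queries with probability at least $1/2$, then $B_k(\mathcal F)\ge T/4$.*

This proof is also in Appendix A.

## 3 Related Work

Droste, Jansen, and Wegener [DJW06] introduce black-box complexity, and Lehre and Witt [LW12] introduce its unbiased version. Rowe and Vose [RV11] show that unlimited arity recovers the unrestricted model for classes closed under automorphisms. Our bounds against $k=\infty$ therefore also compare small arities with arbitrary query algorithms on such classes.

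Faster algorithms from higher arity are known for OneMax [DJK+11, DW14, BB18], LeadingOnes [DJK+11, DW12], and jump functions [DDK15]. Jansen and Wegener [JW05] show an exponential benefit of crossover over a family of mutation-based evolutionary algorithms. Theorem 4.1 applies to every unbiased algorithm with one parent, whatever its memory and selection rule.

The closest earlier simulation is the virtual coordinate system of Bulanova and Buzdalov [BB18], which builds on [DW14]. It lets an algorithm of arity $k$ run an unrestricted algorithm on a block of $2^{k-1}-1$ positions. We use the same idea of private coordinates, but on all $n$ positions and with two or three parents. Our two-parent simulation also uses the device of [DJK+11] that marks finished positions by agreement between two strings. Other borrowed techniques are credited where they appear.

## 4 One parent per query

Let $m=\lfloor n/2\rfloor$. Write a string as $x=(u,v)$ with $u,v\in\{0,1\}^m$, ignoring the last bit when $n$ is odd. Define
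$$h(x)=(-1)^{|u|+\lfloor|u\oplus v|/3\rfloor},\qquad f(x)=\begin{cases}2,&u=v,\\ h(x),&u\ne v.\end{cases}\tag{2}$$
Combining the parity of $u$ with an arbitrary function of $u\oplus v$ is a device from Vasil'ev's construction of perfect codes [Vas62].

**Theorem 4.1.** *The function in (2) satisfies*
$$B_1(\{f\})\ge2^{m-2},\qquad B_2(\{f\})=O(n^2),\qquad B_3(\{f\})=O(n).$$
*Hence $\Gamma_{1,k}(n)=2^{\Theta(n)}$ for every $k\ge2$.*

The Fourier expansion of $h$ lies on a single level. As a result, the law of a mutant's sign depends only on its parent's sign, and mutation reveals nothing else about the parent. With more parents, an algorithm can flip the same position in two different strings and compare the effects. This locates the positions where $u$ and $v$ differ. Appendix B gives the proof.

## 5 Three parents per query

Fix a queried string $o$, the *anchor*. We say that a set $S\subseteq[n]$ is *held* if $o\oplus S$ has been queried. The union, intersection, difference, or symmetric difference of two held sets can be held with one more query. Its parents are the anchor and the two strings, and the operator is deterministic and bitwise. We call such a query a *gate*. In particular, the exclusive-or of any three queried strings costs one gate.

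For $3\le k\le\infty$, define
$$K=\min\{2^{k-1},n\},\qquad H_k=K\log(1+n/K).$$
The second expression increases with $K$, so $H_k\le n$.

### 5.1 Simulating any arity

**Theorem 5.1.** *For every unbiased algorithm $\mathcal A$ of arity $3\le k\le\infty$, there is an unbiased algorithm $\mathcal A'$ of arity three such that, for every $f$,*
$$\mathrm{RT}(\mathcal A',f)=O\big(\min\{H_k,\ n/\log n\}\big)\cdot\mathrm{RT}(\mathcal A,f).$$
*If $k$ is finite and all operators of $\mathcal A$ are bitwise, the factor can also be taken to be $O(2^k)$.*

To simulate one operator, we build its cells with gates, sample a subset of each cell, and take the union. The flip counts may depend on all the cell sizes together, and a three-parent operator cannot see them all. We therefore pass the sizes to the algorithm through the objective function. Given strings $a,b$ with $f(a)\ne f(b)$, a gadget of two queries returns $a$ or $b$ according to any chosen bit of a cell size.

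For large $k$, we instead hold every singleton and assemble each query by Lupanov's method of circuit synthesis [Lup58]. Both arguments are in Appendix C.1.

### 5.2 Lower bound for growing arity

**Theorem 5.2.** *For $4\le k\le\infty$, we have $\Gamma_{3,k}(n)=\Omega(H_k/\log n)$. In particular, $\Gamma_{3,k}(n)=\Omega(2^k)$ for $k\le0.99\log n$, and $\Gamma_{3,k}(n)=\Theta(n/\log n)$ for $k\ge1+\log n$.*

We use a search class in which each target prescribes the number of ones in each of $K$ blocks. One operator of arity $k$ meets all these prescriptions. A random target takes $\Omega(H_k)$ bits to describe, while a three-parent step takes $O(\log n)$ bits. Appendix C.2 turns this into a counting argument in the style of Shannon [Sha49].

## 6 Two parents per query

Gates are no longer available with two parents. Neither is the gadget of Section 5, since an operator that measures the distance between two strings has no parent left for $a$ or $b$. We replace it by a gadget that carries one bit from pair to pair in the parity of a distance.

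**Lemma 6.1.** *Suppose strings $a,b$ with $d(a,b)=1$ and $f(a)\ne f(b)$ have been queried. For any queried $x,y$ and any $g:\{0,\dots,n\}\to\{0,1\}$, an algorithm of arity two can learn $g(d(x,y))$ with five queries.*

The algorithm can now flip a random position and test how the new bit compares with any earlier string. It builds the desired offspring one position at a time, keeping a flip when it fits the required counts. Appendix D shows that this reproduces the law of the offspring exactly.

**Theorem 6.2.** *For every unbiased algorithm $\mathcal A$ of arity $3\le k\le\infty$, there is an unbiased algorithm $\mathcal A'$ of arity two such that, for every $f$,*
$$\mathrm{RT}(\mathcal A',f)=O\big(n\min\{k,\log n\}\big)\cdot\mathrm{RT}(\mathcal A,f).$$

## 7 Lower bound on the number of queries with two parents

Theorem 6.2 spends $O(n)$ queries on each gate. We now show that no algorithm can avoid this cost, even by sharing work among many gates.

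Let $N$ be the largest power of two with $N\le n$, and index the first $N$ positions by $\{0,1\}^{\log N}$. For each $i\in\{0,1\}^{\log N}$, the Hadamard codeword $w^i$ has bit $\langle i,\ell\rangle\bmod2$ at position $\ell$, and zeros in the last $n-N$ positions. Distinct codewords are at distance $N/2>n/4$. Let $\mathcal H$ be the search class with the $N$ targets $\{w^i\}$.

**Theorem 7.1.** *We have $B_3(\mathcal H)=\Theta(n)$ and $B_2(\mathcal H)=\Theta(n^2)$. Hence $\Gamma_{2,k}(n)=\Theta(n)$ for every fixed $k\ge3$, and $\Gamma_{2,\infty}(n)=\Omega(n)$.*

Three parents obtain a new codeword from two earlier ones with one gate. Two parents are limited because their expected offspring is linear in the parents.

To state this, fix a string $w$. Let $\mu(x)\in\{-\frac12,\frac12\}^n$ have entry $\frac12$ exactly where $x$ agrees with $w$. A *slice noise* is a random vector $\xi\in[-1,1]^n$ of the form
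$$\xi_\ell=s_\ell\big(\mathbf 1[\ell\in R]-p\big)\quad(\ell\in S),\qquad \xi_\ell=0\quad(\ell\notin S).$$
Its parameters are a set $S\subseteq[n]$, signs $s_\ell\in\{-1,1\}$, and an integer $0\le a\le|S|$. Here $R$ is a uniform $a$-element subset of $S$ and $p=a/|S|$. If $S$ is empty, we take $p=0$.

**Lemma 7.2.** *Fix two parents $x,y$ and their flip counts. The offspring $x'$ satisfies*
$$\mu(x')=\alpha\mu(x)+\beta\mu(y)+\xi+\xi',$$
*where $\alpha,\beta$ are fixed numbers with $|\alpha|+|\beta|\le1$, and $\xi,\xi'$ are independent slice noises on disjoint sets.*

Expanding this identity along the ancestry of $w$ writes all progress toward $w$ as a weighted sum of noises. The weights depend on later choices of the algorithm, so we must control all weights at once. The useful constraint is that the partial sums stay in a cube.

Call $\xi_1,\dots,\xi_m$ an *adaptive sequence* if there is a filtration $(\mathcal G_t)$ with two properties. The vector $\xi_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, it is a slice noise with $\mathcal G_{t-1}$-measurable parameters.

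**Lemma 7.3.** *There is an absolute constant $C>1$ such that the following holds for every adaptive sequence and every $D>0$. With probability at least $1-C^me^{-D/12}$, there is no $c\in[-1,1]^m$ whose partial sums $M_t=\sum_{r\le t}c_r\xi_r$ satisfy*
$$M_t\in[-1,1]^n\ \text{ for all }t,\qquad M_m\in[0,1]^n,\qquad\sum_\ell M_{m,\ell}\ge D.\tag{3}$$

A union bound over a fixed grid of weights would lose a factor $\log n$. We avoid this with a sequential cover, as in online learning [RST15], whose grid adapts to the variance of each noise. Randomized rounding in the manner of Maurey [Pis81] shows that the cover is accurate enough.

To rule out shared work, we apply Lemma 7.3 only to steps with a parent near $w$ or $\bar w$. All other offspring are treated as arbitrary strings far from $w$. Each visited codeword then needs $\Omega(n)$ nearby steps, and each step is near at most four codewords. Appendix E proves both lemmas and the theorem.

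### AI use statement

This paper, including its proofs, was written by an AI model. The proofs have not been refereed or checked by a proof assistant.

## References

[BB18] N. Bulanova and M. Buzdalov. Better fixed-arity unbiased black-box algorithms. arXiv:1804.05443, 2018.

[BB19] N. Bulanova and M. Buzdalov. Black-box complexity of the binary value function. arXiv:1904.04867, 2019.

[BBG95] E. B. Baum, D. Boneh, and C. Garrett. On genetic algorithms. *COLT*, 1995.

[DDK15] B. Doerr, C. Doerr, and T. Kötzing. Unbiased black-box complexities of jump functions. *Evolutionary Computation* 23, 2015.

[DJK+11] B. Doerr, D. Johannsen, T. Kötzing, P. K. Lehre, M. Wagner, and C. Winzen. Faster black-box algorithms through higher arity operators. *FOGA*, 2011.

[DJW06] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39, 2006.

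[Doe20] C. Doerr. Complexity theory for discrete black-box optimization heuristics. In *Theory of Evolutionary Computation*, Springer, 2020. arXiv:1801.02037.

[DW12] B. Doerr and C. Winzen. Black-box complexity: Breaking the $O(n\log n)$ barrier of LeadingOnes. arXiv:1210.6465, 2012.

[DW14] B. Doerr and C. Winzen. Reducing the arity in unbiased black-box complexity. *Theoretical Computer Science* 545, 2014. arXiv:1203.4111.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[JW05] T. Jansen and I. Wegener. Real royal road functions—where crossover provably is essential. *Discrete Applied Mathematics* 149, 2005.

[Kan11] V. Kanade. Evolution with recombination. *FOCS*, 2011.

[Lup58] O. B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika* 1, 1958.

[LW12] P. K. Lehre and C. Witt. Black-box search by unbiased variation. *Algorithmica* 64, 2012.

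[MS77] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[RST15] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161, 2015.

[RV11] J. E. Rowe and M. D. Vose. Unbiased black box search algorithms. *GECCO*, 2011.

[Sha49] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal* 28, 1949.

[Val09] L. G. Valiant. Evolvability. *Journal of the ACM* 56, 2009.

[Vas62] Yu. L. Vasil'ev. On nongroup close-packed codes. *Problemy Kibernetiki* 8, 1962.

## A Proofs for the preliminaries

We first record an elementary bound. If a positive integer random variable $\tau$ satisfies $\Pr[\tau\le t]\le\rho t$ for all $t$, then
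$$\mathbb E\tau=\sum_{t\ge0}\Pr[\tau>t]\ge\sum_{t\ge0}\max\{0,1-\rho t\}\ge\frac1{2\rho}.\tag{4}$$

*Proof of Lemma 2.2.* Condition on the first sample, and suppose it is not a maximizer. Let $P$ be its level set and let $\rho=1-|P|/2^n>0$. The expected number of further samples is $1/\rho$.

Consider a fresh run of $\mathcal A$ in which every query is answered with the value of $f$ on $P$. Its choices are independent of the strings. The joint law of its queries is thus invariant under flipping any fixed set, so each query is uniform. A real run agrees with this run until a query leaves $P$, and $P$ contains no maximizer. The real run therefore succeeds within $t$ queries with probability at most $\rho t$.

By (4), $1/\rho\le2\,\mathrm{RT}(\mathcal A,f)$. The first sample adds $1\le\mathrm{RT}(\mathcal A,f)$. ∎

*Proof of Lemma 2.4.* A run on $f_i$ agrees with a run on $\mathrm{bin}$ until it visits $X_i$, which is the set of maximizers of $f_i$. This proves the first claim. Under the second hypothesis, a uniformly chosen target is unvisited after $T$ queries with probability at least $1/4$. The average of $\mathrm{RT}(\mathcal A,f_i)$ over $i$ is then at least $T/4$. ∎

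We use two facts about simulations below.

First, suppose each simulated query has the correct conditional law and conditional expected cost at most $B$. Whether query $t$ is needed is determined by the earlier queries. The total expected cost up to the first maximizer is therefore at most $B\cdot\mathrm{RT}(\mathcal A,f)$.

Second, suppose a simulator has fixed an automorphism $\gamma$ and can query $\gamma(x)$ for any explicit string $x$. It need not know $\gamma$. It can run $\mathcal A$ internally on explicit strings, with fresh coins, and answer each query $x$ with $f(\gamma(x))$. This is a run on $f\circ\gamma$, so by (1) it takes $\mathrm{RT}(\mathcal A,f)$ simulated queries in expectation. We call this *running $\mathcal A$ in coordinates*.

## B Proofs for one parent per query

**Lemma B.1.** *Run an algorithm of arity one on $h$. Condition on its coins, flip counts, and observed values up to any fixed time. Then each query made so far is uniform on its level set of $h$.*

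*Proof.* Write $\chi_J(u)=(-1)^{\sum_{j\in J}u_j}$. Every function of $u\oplus v$ is a linear combination of the products $\chi_J(u)\chi_J(v)$. Multiplication by $(-1)^{|u|}$ turns each product into $\chi_{[m]\setminus J}(u)\chi_J(v)$, which has degree exactly $m$.

Let $P_r(x,x')$ be the kernel that flips $r$ uniformly chosen positions. It multiplies all characters of degree $m$ by the same number $\lambda_r$. So for $\epsilon\in\{-1,1\}$,
$$\sum_{x':\,h(x')=\epsilon}P_r(x,x')=\frac{1+\epsilon\lambda_rh(x)}2.\tag{5}$$

We use induction on time. The claim holds for the first query. By Lemma 2.1, each later step applies some $P_r$, and the choice of the parent and of $r$ reveals nothing further about the strings. By (5), the law of the new value given all earlier strings depends only on the parent's observed value. Conditioning on the new value thus leaves the law of the earlier strings unchanged.

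If the parent is uniform on $\{h=\epsilon\}$, then the probability of offspring $x'$ is proportional to $\sum_{x:\,h(x)=\epsilon}P_r(x,x')$. The kernel is symmetric, so by (5) this sum depends only on $h(x')$. The offspring is therefore uniform on its level set. ∎

*Proof of Theorem 4.1.* The function $h$ has mean zero, so both level sets have size $2^{n-1}$. There are $2^{n-m}$ strings with $u=v$. By Lemma B.1, each query of a run on $h$ satisfies $u=v$ with probability at most $2^{1-m}$. A run on $f$ agrees with a run on $h$ until this happens. Now (4) gives $B_1(\{f\})\ge2^{m-2}$.

For three parents, first hold all singletons. Start by holding $[n]$, which is the complement of the anchor. Then repeatedly sample one element of the remaining set and remove it with a gate. Sampling an element of $S$ is the two-parent operator that flips one position where $o$ and $o\oplus S$ differ. This takes $O(n)$ queries. Afterward, one gate flips any held singleton in any queried string.

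Now repeat the following trial. Sample uniform strings $x=(u,v)$ and $x'=(u',v')$, and query all their neighbors. Let $I(x)$ be the set of positions whose flip changes the value at $x$. Query $x\oplus(I(x)\setminus I(x'))$. A trial costs $O(n)$ queries. We may assume that $x$, $x'$, and their neighbors are not maximizers, so that $f=h$ on them.

Suppose $|u\oplus v|\equiv0$ and $|u'\oplus v'|\equiv1\pmod3$. At $x'$, no single flip changes the floor in (2). Thus $I(x')$ consists exactly of the positions of the first half. At $x$, the floor changes exactly when $|u\oplus v|$ decreases. Thus the position of $v_j$ lies in $I(x)$ exactly when $u_j\ne v_j$. The last query of the trial therefore has $u=v$.

Each residue modulo three has probability at least $\frac13-\frac23\,2^{-m}\ge\frac16$. A trial succeeds with probability at least $1/36$, so $B_3(\{f\})=O(n)$. Theorem 6.2 gives $B_2(\{f\})=O(n^2)$. Together with $\Gamma_{1,k}(n)\le2^n$, this proves the theorem. ∎

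## C Proofs for three parents per query

### C.1 The simulation

*Proof of Theorem 5.1.* We prove the bound $O(H_k)$ when $2^{k-1}\le n$, and the bound $O(n/\log n)$ for all $k$. This suffices because $H_k=n$ when $2^{k-1}>n$.

**Reading a distance.** Use Lemma 2.2. Unless a maximizer has appeared, we have strings $a,b$ with $f(a)\ne f(b)$.

Let $x,y$ be queried strings, and let $g$ be a Boolean function of their distance. The first query has parents $a,x,y$. It returns $a$ if $g(d(x,y))=0$, and $\bar a$ otherwise. Call the result $a'$. The second query has parents $a',a,b$. It returns $a$ if $a'=a$, and $b$ otherwise. Both maps commute with automorphisms, and the second value reveals $g(d(x,y))$.

To learn a distance $s$, read its binary digits from the lowest one, and after each digit ask whether a nonzero digit remains. This costs $O(\log(2+s))$ queries.

**Simulating one operator.** Start a fresh run of $\mathcal A$. Suppose it selects parents $y^1,\dots,y^k$, and use $y^1$ as the anchor. Each $y^j$ holds the set where it differs from $y^1$. Start from $[n]$ and split all current sets by each of these sets in turn. This holds all $2^{k-1}$ cells with $O(2^k)$ gates.

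Read the cell sizes $n_1,\dots,n_K$. By concavity, the cost is at most a constant times
$$\sum_{i=1}^K\log(2+n_i)\le K\log(2+n/K)\le2H_k.$$
Draw the flip counts of Lemma 2.1 with private coins. For each cell $S$, apply a two-parent operator to $y^1$ and $y^1\oplus S$ to hold a uniform subset of the required size. The union of these subsets takes fewer than $K$ gates and gives an offspring with the correct law. The cost per simulated query is $O(H_k)$.

For a bitwise operator, sample each subset directly with the prescribed probability per position. No sizes are read, and the strings $a,b$ are not needed. The cost is then $O(2^k)$ for every finite $k$.

**Unlimited arity.** Let $t_0=\lfloor\frac12\log n\rfloor$. Each of the first $t_0$ queries of $\mathcal A$ has fewer than $t_0$ distinct parents. The method above simulates it with $O(\sqrt n\log n)=O(n/\log n)$ queries.

After these $t_0$ queries, abandon the run. Hold all singletons $\{i_1\},\dots,\{i_n\}$ relative to an anchor $o$, as in Appendix B. They define the automorphism
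$$\gamma(x)=o\oplus\{i_s:x_s=1\}.$$
Arrange the singletons in a grid with $t_0$ columns and $\lceil n/t_0\rceil$ rows. Hold every row, every column, and all $2^{t_0}$ unions of columns. This preparation costs $O(n)$ queries.

Every subset of a row is the intersection of that row with a union of columns. Any set can therefore be held with $2\lceil n/t_0\rceil$ gates. Now run $\mathcal A$ in coordinates, at cost $O(n/\log n)$ per query.

The preparation counts toward the runtime only if the abandoned run found no maximizer. By Markov's inequality, this has probability at most $\mathrm{RT}(\mathcal A,f)/t_0$. Its expected cost is thus also $O(n/\log n)\cdot\mathrm{RT}(\mathcal A,f)$. ∎

### C.2 The lower bound

*Proof of Theorem 5.2.* Write $H=H_k$. Since every gap is at least one, we may assume $H\ge24\log n$.

Divide the positions into $K$ blocks, each of size at least $s=\lfloor n/K\rfloor$. The *profile* of a string lists its number of ones in each block. Let $Q=n^2$, and choose $Q$ independent uniform profiles from $\{0,\dots,s\}^K$. Target $X_i$ consists of the strings with the $i$th chosen profile. Since $(s+1)^2\ge1+n/K$, there are at least $2^{H/2}$ choices for each profile.

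An algorithm of arity $k$ running on $\mathrm{bin}$ can hold all singletons and see which is which. It can then query any explicit string with $O(n)$ gates. It builds $0^n$ and $\lceil\log K\rceil\le k-1$ further strings whose nonempty cells are the blocks. One operator on these parents then visits any chosen target. By Lemma 2.4, the search class has $B_k=O(n\log n)+Q=O(Q)$.

For arity three, put $T=\lfloor QH/(200\log n)\rfloor\le n^3$. A *program* specifies three parent indices and four flip counts for each of the steps $2,\dots,T$. There are at most $(T^3(n+1)^4)^T\le n^{17T}$ programs. A program $\Pi$ defines a law $\Pr_\Pi$ on sequences of $T$ strings, with any count that exceeds its cell size truncated. This law does not depend on the targets.

Let $W$ be the event that more than $Q/2$ targets are visited. A sequence of $T$ strings has at most $T$ profiles. Averaging over the targets gives
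$$\mathbb E\sum_\Pi\Pr\nolimits_\Pi[W]\le n^{17T}\,2^Q\,\big(T2^{-H/2}\big)^{Q/2}.$$
The logarithm of the right side is at most
$$QH\Big(\frac{17}{200}+\frac1{24}+\frac1{16}-\frac14\Big)\le-1.$$
Fix targets for which $\sum_\Pi\Pr_\Pi[W]\le1/2$.

Consider any algorithm of arity three, even one that knows the targets. The probability that it follows $\Pi$ and generates a given sequence is the $\Pr_\Pi$-probability of that sequence times the conditional probabilities of its choices. These extra factors are at most one. Summing over programs and sequences gives $\Pr[W]\le1/2$.

Lemma 2.4 now gives $B_3\ge T/4$, so $B_3/B_k=\Omega(H/\log n)$. The matching upper bound for $k\ge1+\log n$ is Theorem 5.1. ∎

## D Proofs for two parents per query

### D.1 Reading one bit

*Proof of Lemma 6.1.* We first learn the parity of $d(a,s)$ for any queried string $s$, using two queries.

The first has parents $a,s$. It returns $a$ if their distance is even, and $\bar a$ otherwise. Call the result $a'$. The second has parents $a',b$. It returns $a'$ if their distance is one, and $b$ otherwise. Since $d(a,b)=1$ and $d(\bar a,b)=n-1>1$, the second query is $a$ in the even case and $b$ in the odd case. Its value reveals the parity.

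Now apply the following operator to $x,y$. It returns $x$ if $g(d(x,y))=0$, and otherwise flips one uniform position of $x$. Call the result $x'$. Then
$$g(d(x,y))\equiv d(a,x)+d(a,x')\pmod2.$$
Reading both parities takes four more queries. All these operators have the form in Lemma 2.1. ∎

We use this lemma through a *comparison*. Suppose queried strings $s,s'$ differ only at position $i$, and let $y$ be any queried string. The difference $d(s',y)-d(s,y)$ is $-1$ if $s'_i=y_i$, and $+1$ otherwise. Reading both distances modulo three decides which case holds, with $O(1)$ queries.

### D.2 Building an offspring

**Lemma D.1.** *Assume the hypothesis of Lemma 6.1. Fix a queried string $y$ and a partition of $[n]$ into classes of known sizes. Suppose that, for any two adjacent queried strings, the class of their differing position can be found with at most $\kappa$ queries, where $\kappa\ge1$.*

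*Given a feasible count for each class, an algorithm of arity two can query $y\oplus R$, with $R$ uniform among the sets with these counts. The expected number of queries is $O(n\kappa)$.*

*Proof.* Give each class two quotas, one for positions to flip and one for positions to keep. They sum to the size of the class. Maintain strings $u,v$, initially $y,\bar y$. A position is *finished* when $u$ and $v$ agree there.

In each round, exchange the names of $u$ and $v$ with probability $1/2$. Obtain $u'$ from $u$ by flipping a uniform position $i$ where $u$ and $v$ differ. Find the class of $i$, and compare $u'_i$ with $y_i$. The round proposes "keep" if they are equal and "flip" otherwise. If the corresponding quota is positive, reduce it by one and replace $u$ by $u'$. This finishes position $i$. Otherwise discard $u'$.

The proposed position is uniform among the unfinished positions. Given the position, both proposals are equally likely. The two quotas of a class always sum to its number of unfinished positions, so at least one of the two proposals would be accepted. Each round thus finishes a position with probability at least $1/2$. All positions are finished after at most $2n$ rounds in expectation, and each round costs $O(\kappa)$ queries.

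At the end, $u=y\oplus R$, where $R$ has the required counts. The law of the proposals and the acceptance rule are invariant under permutations within classes. These permutations act transitively on the sets with the required counts. Hence $R$ is uniform. ∎

*Proof of Theorem 6.2.* Use Lemma 2.2 to find a maximizer or two strings with different values. In the second case, walk from one string to the other by flipping one differing position at a time. Within $n$ steps the value changes. This gives the adjacent pair required by Lemma 6.1.

Suppose $k\le\log n$, and start a fresh run of $\mathcal A$. When it selects parents $y^1,\dots,y^k$, take their cells as the classes. The class of a flipped position is determined by $k$ comparisons. Walk from $y^1$ to its complement and classify every flipped position. This finds all cell sizes with $O(nk)$ queries. Draw the flip counts of Lemma 2.1 with private coins, and apply Lemma D.1 with $y=y^1$. The offspring has the correct law, and the expected cost is $O(nk)$.

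Suppose $k>\log n$. Walk once from a queried string $p^0$ to its complement, obtaining $p^0,p^1,\dots,p^n$. Let $i_s$ be the position flipped at step $s$, and set $\gamma(x)=p^0\oplus\{i_s:x_s=1\}$. The strings $p^0$ and $p^t$ differ at $i_s$ exactly when $s\le t$. Binary search therefore finds the index of any flipped position with $O(\log n)$ comparisons. Lemma D.1, with singleton classes and $y=p^0$, queries any $\gamma(x)$ at expected cost $O(n\log n)$. Run $\mathcal A$ in coordinates.

In both cases the preparation costs at most $3\,\mathrm{RT}(\mathcal A,f)+O(n)$, which is within the claimed bound. ∎

## E Proofs for the lower bound with two parents

### E.1 The expected offspring

*Proof of Lemma 7.2.* Let $p$ be the fraction of positions flipped in the cell where $x$ and $y$ agree, and let $p'$ be the fraction in the other cell. Flipping position $\ell$ changes $\mu_\ell(x)$ by $s_\ell=-2\mu_\ell(x)\in\{-1,1\}$. Thus $\mu(x')$ minus its mean is a sum of two independent slice noises, one on each cell.

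The mean is $(1-2p)\mu(x)$ on the first cell, where $\mu(y)=\mu(x)$. It is $(1-2p')\mu(x)$ on the second, where $\mu(y)=-\mu(x)$. Choose $\alpha,\beta$ with $\alpha+\beta=1-2p$ and $\alpha-\beta=1-2p'$. Then
$$|\alpha|+|\beta|=\max\{|\alpha+\beta|,|\alpha-\beta|\}\le1.\qquad∎$$

### E.2 Weighted sums of slice noises

The coordinates of a slice noise are dependent. The next lemma lets us treat them as independent at the cost of a constant factor.

**Lemma E.1.** *Let $R$ be a uniform $a$-element subset of a nonempty set $S$, and let $p=a/|S|$. For each $\ell\in S$, let $g_\ell:\{0,1\}\to(0,\infty)$ have values within a factor $\Lambda\ge1$ of each other. Put $\bar g_\ell=(1-p)g_\ell(0)+pg_\ell(1)$. Then*
$$\mathbb E\prod_{\ell\in S}g_\ell(\mathbf 1[\ell\in R])\le\sqrt{\pi\Lambda}\,\prod_{\ell\in S}\bar g_\ell.$$

*Proof.* If $p\in\{0,1\}$, the two products are equal. Otherwise put $\nu=|S|p(1-p)$. Let $X$ be a sum of $|S|$ independent bits with mean $p$. Let $X'$ be a sum of independent bits with means $p_\ell=pg_\ell(1)/\bar g_\ell$. Conditioning the first family of bits on $X=a$ gives the law of $R$. Therefore
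$$\mathbb E\prod_\ell g_\ell(\mathbf 1[\ell\in R])=\frac{\Pr[X'=a]}{\Pr[X=a]}\prod_\ell\bar g_\ell.$$
The standard estimate for binomial coefficients [MS77, Chapter 10, Lemma 7] gives $\Pr[X=a]\ge1/\sqrt{8\nu}$.

For the numerator, note that
$$p_\ell(1-p_\ell)=p(1-p)\,\frac{g_\ell(0)g_\ell(1)}{\bar g_\ell^{\,2}}\ge\frac{p(1-p)}\Lambda.$$
For $|\theta|\le\pi$, we have
$$|1-p_\ell+p_\ell e^{i\theta}|\le e^{-p_\ell(1-p_\ell)(1-\cos\theta)}\le e^{-2p_\ell(1-p_\ell)\theta^2/\pi^2}.$$
Fourier inversion now gives
$$\Pr[X'=a]\le\frac1{2\pi}\int_{\mathbb R}e^{-2\nu\theta^2/(\pi^2\Lambda)}\,d\theta=\sqrt{\frac{\pi\Lambda}{8\nu}}.$$
Dividing the two estimates proves the lemma. ∎

*Proof of Lemma 7.3.* We build a random weighted tree. We show that the total weight of its leaves is at most $C^m$ in expectation, and at least $e^{D/12}$ whenever some $c$ satisfies (3).

On $[-3,3]$, define
$$\phi(z)=1+\frac z{10}-\frac{z^2}{100},\qquad\psi=\ln\phi.$$
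On this interval, $0.61\le\phi\le1.21$, $|\psi'|\le1$, and $|\psi''|\le1$. Also, $\psi$ is concave, $\psi(0)=0$, and $\psi(1)=\ln1.09>1/12$. Hence $\psi(z)\ge z/12$ on $[0,1]$.

**The tree.** Each node carries a pair $(z,V)$ with $z\in[-3,3]^n$ and $V\ge0$. Its weight is $e^V\prod_\ell\phi(z_\ell)$. The root carries $(0,0)$ and has weight one.

At a node $(z,V)$ of depth $t-1$, call coordinate $\ell$ *active* if $|z_\ell|\le2$. Let $\eta$ equal $\xi_t$ on the active coordinates and zero elsewhere. Set
$$\sigma^2=\mathbb E\big[\|\eta\|^2\mid\mathcal G_{t-1}\big],\qquad q=\lfloor\sigma\rfloor+1.$$
The children of this node carry
$$\Big(z+\frac jq\,\eta,\ \ V+\frac{\|\eta\|^2}{q^2}\Big),\qquad j=-q,\dots,q.$$
An active coordinate moves by at most one, so the children stay in $[-3,3]^n$. An inactive coordinate never moves again. Let $Z_t$ be the total weight at depth $t$.

**The expected weight.** Condition on $\mathcal G_{t-1}$, and fix a node of depth $t-1$ and an index $j$. Let $S,p,(s_\ell)$ be the parameters of $\xi_t$, and put $v=p(1-p)$. Apart from the factor $e^V$, the child's weight is a product over coordinates. An active coordinate $\ell\in S$ contributes $g_\ell(\mathbf 1[\ell\in R])$, where
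$$g_\ell(b)=\phi\Big(z_\ell+\frac jq\,s_\ell(b-p)\Big)\,e^{(b-p)^2/q^2}.$$
Every other coordinate contributes the constant $\phi(z_\ell)$. The two values of $g_\ell$ are within a factor $2e$ of each other.

Since $\phi$ is quadratic and $e^y\le1+(e-1)y$ on $[0,1]$,
$$\bar g_\ell\le\phi(z_\ell)-\frac{j^2v}{100q^2}+\frac{1.21(e-1)v}{q^2}\le\phi(z_\ell)\exp\Big(\frac{4v}{q^2}-\frac{j^2v}{200q^2}\Big).$$
Summing $v$ over the active coordinates in $S$ gives $\sigma^2\le q^2$. By Lemma E.1, the expected weight of the child is at most the weight of its parent times
$$\sqrt{2\pi e}\;e^4\exp\Big(-\frac{j^2\sigma^2}{200q^2}\Big).$$
If $\sigma<1$, the node has three children. If $\sigma\ge1$, then $q\le2\sigma$. In both cases these factors sum over $j$ to at most
$$C=\sqrt{2\pi e}\;e^4\sum_{j\in\mathbb Z}e^{-j^2/800}.$$
Thus $\mathbb E[Z_t\mid\mathcal G_{t-1}]\le CZ_{t-1}$, and $\mathbb EZ_m\le C^m$.

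**A heavy leaf.** Fix an outcome of the adaptive sequence, which fixes the tree. Suppose $c$ satisfies (3). We choose a random path from the root, and expectations in this part refer only to that path.

At step $t$, write $q_t,\eta_t$ for the quantities at the current node. Round $c_t$ to a neighboring multiple $j/q_t$ of $1/q_t$, with mean $c_t$, and move to child $j$. The error $\delta_t=j/q_t-c_t$ has conditional mean zero and conditional variance at most $1/(4q_t^2)$.

Let $(z,V)$ be the final node, and put $\Delta=\sum_t\delta_t\eta_t$. Each $\eta_t$ is determined by the earlier rounding choices. Hence
$$\mathbb E\Delta=0,\qquad\mathbb E\|\Delta\|^2\le\tfrac14\,\mathbb EV.\tag{6}$$

Write $M=M_m$. We claim that every coordinate satisfies
$$\psi(z_\ell)\ge\psi(M_\ell)+\psi'(M_\ell)\Delta_\ell-2\Delta_\ell^2.\tag{7}$$
If $\ell$ is active at all $m$ steps, then $z_\ell=M_\ell+\Delta_\ell$, and Taylor's theorem gives (7).

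Otherwise, let $t$ be the last step at which $\ell$ is active. Then $z_\ell=M_{t,\ell}+\Delta_\ell$ and $|z_\ell|>2$. Since $|M_{t,\ell}|\le1$, we get $|\Delta_\ell|>1$. It follows that
$$\psi(z_\ell)-\psi(M_\ell)\ge-\ln2\ge-\Delta_\ell^2,\qquad\psi'(M_\ell)\Delta_\ell\le\Delta_\ell^2.$$
These two inequalities give (7).

Sum (7) over the coordinates, take expectations, and use (6) and (3):
$$\mathbb E\Big[V+\sum_\ell\psi(z_\ell)\Big]\ge\sum_\ell\psi(M_\ell)\ge\frac D{12}.$$
The left side is the expected logarithm of a leaf's weight. Some leaf therefore has weight at least $e^{D/12}$, and so $Z_m\ge e^{D/12}$. Markov's inequality for $Z_m$ finishes the proof. ∎

### E.3 Proof of the lower bound

*Proof of Theorem 7.1.* We treat three parents first. An algorithm running on $\mathrm{bin}$ holds all singletons and then queries $0^n$ and all unit vectors, using $O(n)$ queries. From now on it uses $0^n$ as the anchor.

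It holds all dyadic intervals of the first $N$ positions with $N-1$ gates. The $\log N$ basis codewords are unions of $N/2,N/4,\dots,1$ such intervals, so together they need at most $N$ more gates. Taken in order of the weight of their index, the remaining nonzero codewords are each the exclusive-or of two earlier ones. Lemma 2.4 gives $B_3(\mathcal H)=O(n)$.

Each query visits at most one target, so Lemma 2.4 also gives $B_3(\mathcal H)=\Omega(n)$. Theorem 6.2 gives $B_2(\mathcal H)=O(n^2)$.

It remains to prove $B_2(\mathcal H)=\Omega(n^2)$, for which we may take $n$ large. With $C$ from Lemma 7.3, put
$$L=\Big\lfloor\frac n{800\ln C}\Big\rfloor,\qquad T=\Big\lfloor\frac{NL}8\Big\rfloor.$$
Run any algorithm of arity two on $\mathrm{bin}$ for $T$ queries. A step with one parent is treated as having two equal parents.

**Local steps.** Fix a codeword $w$, define $\mu$ relative to $w$, and write
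$$\omega(x)=\sum_\ell\mu_\ell(x)=\frac n2-d(x,w).$$
Call a step *local to $w$* if one of its parents has $|\omega|>3n/8$. The first query is not local. Such a parent, or its complement, is at distance less than $n/8$ from $w$. Codewords are more than $n/4$ apart, so each step is local to at most four codewords.

Consider a step that is not local, and condition on its parents and flip counts. By Lemma 7.2, the mean of $\omega$ at its offspring has absolute value at most $3n/8$. Up to a constant, this variable is a sum of at most $n$ values in $\{-1,1\}$, drawn in two independent samples without replacement. Hoeffding's inequality for such samples [Hoe63] bounds the probability of a deviation of at least $\lambda$ by $2e^{-\lambda^2/(2n)}$. The same bound holds for the first query.

Take $\lambda=n/16$. Except with probability $2Te^{-n/512}$,
$$|\omega(x)|\le\frac{7n}{16}\quad\text{for every }x\text{ produced by a step that is not local}.\tag{8}$$

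**The noises of the local steps.** List the two noises of each of the first $L$ local steps as $\xi_1,\dots,\xi_{2L}$, padding with zeros if there are fewer local steps. Whether a step is local is decided before its subsets are drawn. This is therefore an adaptive sequence, where $\mathcal G_{t-1}$ records everything up to the moment the subset for $\xi_t$ is drawn.

Apply Lemma 7.3 with $m=2L$ and $D=n/16$. Its failure probability is at most
$$C^{2L}e^{-n/192}\le e^{n/400-n/192}\le e^{-n/400}.$$
Assume that (8) and the conclusion of Lemma 7.3 both hold. We show that $w$ is visited only if more than $L$ steps are local to it.

**Expanding the ancestry.** Since $\omega(w)=n/2$, (8) shows that $w$ can only be produced by a local step. Suppose it is produced by the $r$th local step, with $r\le L$.

We construct vectors $P_r,P_{r-1},\dots,P_0$. Each $P_s$ is a linear combination of vectors $\mu(x)$ whose coefficients have absolute sum at most one. It uses only strings produced by steps that are not local, or by the first $s$ local steps.

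Start with $P_r=\mu(w)$. Given $P_s$, let $\lambda_s$ be its coefficient on the offspring of the $s$th local step. Obtain $P_{s-1}$ by replacing that offspring's vector with the combination $\alpha\mu(x)+\beta\mu(y)$ of its parents from Lemma 7.2. The absolute sum of the coefficients does not increase, and
$$P_s-P_{s-1}=\lambda_s(\xi_{2s-1}+\xi_{2s}).$$
Set $c_{2s-1}=c_{2s}=\lambda_s$ for $s\le r$, and set the remaining entries of $c$ to zero. Then $c\in[-1,1]^{2L}$.

We check (3). Every $P_s$ lies in $[-\frac12,\frac12]^n$, so $M_{2s}=P_s-P_0\in[-1,1]^n$. The two noises of one step are supported on disjoint sets. Each coordinate of $M_{2s-1}$ therefore equals the same coordinate of $M_{2s-2}$ or of $M_{2s}$, and so lies in $[-1,1]$ as well.

The final sum is $M_{2L}=\mu(w)-P_0$. It lies in $[0,1]^n$ because every entry of $\mu(w)$ is $\frac12$. Since $P_0$ uses only strings covered by (8),
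$$\sum_\ell M_{2L,\ell}\ge\frac n2-\frac{7n}{16}=\frac n{16}.$$
Thus $c$ satisfies (3), a contradiction.

**Counting the codewords.** Take a union bound over the $N$ codewords. The total failure probability is at most $N(2Te^{-n/512}+e^{-n/400})$, which is below $1/2$ for large $n$. Outside this event, every visited codeword has more than $L$ local steps. Each step is local to at most four codewords, so at most $4T/L\le N/2$ codewords are visited.

Lemma 2.4 gives $B_2(\mathcal H)\ge T/4=\Omega(n^2)$. Hence $\Gamma_{2,k}(n)\ge\Gamma_{2,3}(n)=\Omega(n)$ for all $3\le k\le\infty$. For fixed $k$, Theorem 6.2 gives the matching upper bound. ∎
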